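# The Affine TU-Dimension of Resource-Constrained Two-Stage Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An affine TU decomposition with $k$ rows turns an integer program into a mixed-integer program with $k$ integrality constraints, for all integral right-hand sides at once. Hupp, Kapolke, Liers, Martin and Weismantel studied such decompositions for a two-stage assignment of aircraft to $m$ time windows. They found one for a single resource constraint and observed that their aggregation need not give one for several. We determine how many rows are needed when the underlying bipartite graphs are complete. With one resource constraint per aircraft and scenario, and at least $\log m$ aircraft, the minimum is
$$(1+o(1))\,|E|\,\frac{\log\log m}{\log m},$$
where $|E|$ is the number of assignment variables. This formula extends to sufficiently dense instances with time intervals. The upper bound is an explicit construction based on digit expansions. The lower bound follows from a density theorem for regular matroids. For at least $m$ aircraft in a growing number of equal groups of size $m^{\alpha}$, with one constraint per group and scenario, we also determine the leading constant, except at $\alpha=1/2,1/3,\dots$. It is a step function of $\alpha>0$. For one scenario, one resource constraint and more than $m(m+1)/2$ aircraft, the known decomposition can be shortened by exactly one row.

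*Keywords:* mixed-integer reformulation, affine TU decomposition, regular matroid, lower bound, $b$-matching, knapsack constraints, runway utilization

## 1. Introduction

In many integer programs, it is enough to require integrality of a few linear combinations of the variables. Once such a reformulation is known, it is natural to ask whether its number of integrality constraints is the best that the method can deliver.

Bader et al. [1] proposed a general method based on totally unimodular (TU) matrices. A *$k$-row affine TU decomposition* of an integral matrix $A$ is an identity
$$A=\tilde A+UW,\qquad U \text{ integral},\qquad \begin{pmatrix}\tilde A\\ W\end{pmatrix}\text{ TU}, \tag{1}$$
in which $W$ has $k$ rows. For every integral $b$, the condition $Wx\in\mathbb Z^k$ then yields the same convex hull in $\{x: Ax\le b\}$ as integrality of $x$. The smallest such $k$ is the *affine TU-dimension* $\tau(A)$.

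Computing $\tau(A)$ is $\mathcal{NP}$-hard, and the knapsack row $(1,2,\dots,m)$ has affine TU-dimension $\Theta(\sqrt m)$ [1, Theorem 13 and Example 8]. The upper bound in this example writes each coefficient with two digits, an idea that Paat et al. [2] extended to several rows. The lower bound uses Heller's bound on the number of distinct columns of a TU matrix [3].

Hupp et al. [4], building on [5], applied the method to runway utilization. In their model, $n$ aircraft are assigned to $m$ time windows, once in a nominal plan and once in each of $N$ scenarios. The aircraft form $\kappa$ groups, and a resource constraint limits the net displacement of each group in each scenario. Let $E$ index the assignment variables. For $N=\kappa=1$, Hupp et al. obtain a decomposition with at most $m$ rows. For $\kappa>1$, their aggregation is in general not an affine TU decomposition. In the most realistic case $\kappa=n$, called the *classic* model, they show that it is still a valid reformulation if $N=1$ and all window capacities equal one. It has at least $|E|/2$ integrality constraints. How small a decomposition of the classic model can be is not determined there.

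The contribution of this paper is an asymptotically exact answer. Call an instance *complete* if every aircraft may use every window in the nominal plan and in every scenario. For complete classic instances with $n\ge\log m$, we prove
$$\tau(A)=(1+o(1))\,|E|\,\frac{\log\log m}{\log m}\qquad(m\to\infty). \tag{2}$$
Thus the count in [4] can be reduced by an unbounded factor, for arbitrary capacities and any number of scenarios. On the other hand, no decomposition saves even a factor $\log m$, although each knapsack row on its own allows a saving of order $\sqrt m$. We obtain a corresponding formula for dense instances with time intervals, as well as sharp results for groups of aircraft and for a single resource constraint.

The lower bounds concern all decompositions of the form (1). They do not apply to reformulations that exploit a particular right-hand side. Those can be much smaller, as we explain in Section 4.

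The paper proceeds as follows. Section 2 bounds the number of columns of a TU matrix whose circuits are restricted in the way that resource constraints enforce. Section 3 introduces the runway model and treats one resource constraint in Section 3.1 and several in Section 3.2. Section 4 compares the results with known reformulations. Logarithms are natural unless a base is given.

## 2. Totally Unimodular Matrices with Layered Circuits

The columns of a TU matrix $T$ form a regular matroid. Its *circuits* are the minimal linearly dependent sets of columns. By Cramer's rule, each circuit is the support of a vector in $\ker T$ with entries in $\{0,\pm1\}$. Every kernel vector supported on the circuit is a multiple of this vector. We refer to [6] for matroid terminology.

A *$(g,\mu)$-layering* of a matroid is an ordered partition of its ground set into classes, possibly empty, with the following properties.

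- **(L1)** For every circuit $Z$, the first class that meets $Z$ contains at least three elements of $Z$.
- **(L2)** Every class is a union of $g$ independent sets.
- **(L3)** Every class has at most $\mu$ elements.

A matroid with a layering is simple by (L1). Each of its restrictions inherits a layering with the same parameters. For an integer $t\ge2$ and a real number $\Lambda\ge1$, we set
$$\rho=g\left\lfloor\frac{\log\Lambda}{\log t}\right\rfloor+t+\frac{2\mu}{\Lambda}. \tag{3}$$

**Theorem 2.1.** *A regular matroid of rank $r$ with a $(g,\mu)$-layering has at most $(\rho+5)r$ elements.*

We first consider graphs. The proof repeatedly splits the graph and charges the deleted edges to the smaller parts. This idea is familiar from the logarithmic density bounds for subgraphs of hypercubes and Cartesian products, see [7]. Here, (L1) allows us to exempt the $t$ largest parts, and (L3) makes the density bound independent of the number of nodes.

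**Lemma 2.2.** *A graph on $\nu$ nodes whose cycle matroid has a $(g,\mu)$-layering has at most $\rho\nu$ edges.*

*Proof.* We delete all edges in a sequence of steps. In each step, choose a connected component $K$ of the current graph that has an edge. Let $C$ consist of the edges of $K$ in the first class that occurs in $K$, and delete $C$. Then $K$ falls into components $K_1,\dots,K_c$ with $v_1\ge\dots\ge v_c$ nodes. Put $v=v_1+\dots+v_c$.

By (L1), no cycle of $K$ contains exactly one or exactly two edges of $C$. Hence every edge of $C$ joins two different components, and any two components are joined by at most one such edge. Call the step *heavy* if $v-v_1\ge\Lambda$, and *light* otherwise.

*Heavy steps.* Let $\psi(u)=\min\{1,2u/\Lambda\}$, and let $\Psi$ be the sum of $\psi$ over the sizes of all current components. Then $0\le\Psi\le2\nu/\Lambda$. Since $\psi$ is subadditive, $\Psi$ never decreases.

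Consider a heavy step. If $v_2\ge\Lambda/2$, then $\psi(v_1)+\psi(v_2)=2$. Otherwise,
$$\sum_{a\ge2}\psi(v_a)=\frac{2(v-v_1)}{\Lambda}\ge2.$$
As $\psi(v)\le1$, the step increases $\Psi$ by at least one. There are therefore at most $2\nu/\Lambda$ heavy steps. By (L3), they delete at most $2\mu\nu/\Lambda$ edges in total.

*Light steps.* At most $t(c-1)$ edges of $C$ have an end in some $K_a$ with $a\le t$. The number of components grows by $c-1$ in the step. Hence there are at most $t\nu$ such edges over the whole process.

The other edges of $C$ have both ends in the node set $Y$ of $\bigcup_{a>t}K_a$. By (L2), there are at most $g|Y|$ of them. We pay for them by charging $g$ to each node of $Y$. For $a>t$, we have
$$t\,v_a\le v_2+\dots+v_{t+1}\le v-v_1<\min\{v,\Lambda\}.$$
Thus, after its $f$-th charge, a node lies in a component with fewer than $\Lambda/t^f$ nodes. Each node is therefore charged at most $\lfloor\log\Lambda/\log t\rfloor$ times.

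Adding the three contributions gives $\rho\nu$. □

To pass to regular matroids, we use Seymour's theorem [8], see also [6, Chapter 13]: an internally 4-connected regular matroid is graphic, cographic, or isomorphic to $R_{10}$. Explicitly, every other regular matroid, with ground set $F$ and rank function $r$, has a partition $F=X\,\dot\cup\,Y$ such that
$$\lambda:=r(X)+r(Y)-r(F)\in\{0,1,2\}\qquad\text{and}\qquad |Y|\ge|X|\ge2^\lambda. \tag{4}$$

We also use three standard facts. A simple regular matroid of rank $r$ is binary, so it has at most $2^r-1$ elements. A simple cographic matroid of rank $r\ge2$ has at most $3r-3$ elements. The matroid $R_{10}$ has ten elements and rank five. The choice of a minimal counterexample below is modeled on Mader's argument for highly connected subgraphs [9].

*Proof of Theorem 2.1.* Put $\rho'=\rho+5\ge7$. The assertion is clear for rank at most two. It therefore suffices to show that
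$$|F|\le\rho'\,(r(F)-2)\qquad\text{for every set } F \text{ with } r(F)\ge3. \tag{5}$$
Suppose that $F$ is an inclusion-minimal counterexample, and write $r_0=r(F)$. Then $|F|\ge8$.

If the restriction to $F$ is graphic, it is the cycle matroid of a simple connected graph on $r_0+1$ nodes. Lemma 2.2 and simplicity give
$$|F|\le(r_0+1)\min\{\rho,r_0/2\}\le\rho(r_0-2)+\tfrac32r_0\le\rho'(r_0-2).$$
If it is cographic, then $|F|\le3r_0-3\le6(r_0-2)$. The matroid $R_{10}$ also satisfies (5).

Hence $F$ has a partition as in (4). From $|X|\ge2^\lambda$ we get $r(X)>\lambda$, and from $|Y|\ge4$ we get $r(Y)\ge3$. If $r(X)\ge3$, minimality yields
$$|F|\le\rho'\,(r(X)+r(Y)-4)\le\rho'(r_0-2).$$
If $r(X)\le2$, then $|X|\le3$ and $r(Y)=r_0+\lambda-r(X)\le r_0-1$. In this case,
$$|F|\le3+\rho'(r_0-3)\le\rho'(r_0-2).$$
Both cases contradict the choice of $F$. □

## 3. Two-Stage $b$-Matching for Runway Utilization

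We recall the constraint matrix of the model RunOPT from [4]. Let $I$ be a set of $n$ aircraft, partitioned into nonempty groups $I_1,\dots,I_\kappa$. Let $J=\{1,\dots,m\}$ be the set of time windows. There is one *plan* for each $s\in\{0,\dots,N\}$, where $N\ge1$. Plan $0$ is the first-stage assignment, and the other plans belong to the second-stage scenarios.

The set $E$ contains an *edge* $(s,i,j)$ whenever aircraft $i$ may use window $j$ in plan $s$. The corresponding variable is $x^s_{ij}$. With all sums restricted to existing edges, the rows of $A$ are
$$\sum_{j}x^s_{ij},\qquad i\in I,\quad s=0,\dots,N, \tag{6}$$
$$\sum_{i}x^s_{ij},\qquad j\in J,\quad s=0,\dots,N, \tag{7}$$
$$\pm\Big(\sum_{i\in I_p}\sum_j j\,x^0_{ij}-\sum_{i\in I_p}\sum_j j\,x^s_{ij}\Big),\qquad p=1,\dots,\kappa,\quad s=1,\dots,N. \tag{8}$$
We call them the *aircraft rows*, *window rows* and *resource rows*. In RunOPT, the aircraft rows are set equal to one, and the other rows are bounded from above. These right-hand sides do not affect $\tau(A)$.

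Deleting rows or columns of $A$ cannot increase $\tau(A)$, because (1) can be restricted accordingly.

### 3.1. One Resource Constraint

For a complete instance with $N=\kappa=1$, let
$$z_j=\sum_i x^0_{ij}-\sum_i x^1_{ij},\qquad j\in J.$$
Hupp et al. [4, Lemma 3.1] show that these $m$ rows, together with (6) and (7), form a TU matrix. Since the resource rows equal $\pm\sum_j jz_j$, this gives an $m$-row decomposition. It is nearly optimal when $n$ is large compared with $m$.

**Theorem 3.1.** *For a complete instance with $N=\kappa=1$,*
$$m-1-\frac{m(m+1)}{2n}\le\tau(A)\le m-1.$$
*In particular, $\tau(A)=m-1$ if $n>m(m+1)/2$.*

*Proof.* For the upper bound, let $W$ consist of $z_2,\dots,z_m$, and let $\tilde A$ consist of (6), (7) and $\pm z_1$. Repeating a row with the opposite sign preserves total unimodularity, so (1) holds.

Now take a decomposition with $k=\tau(A)\le m-1$ rows, and restrict it to the columns of plan $0$. Let $W'$ consist of $W$ and the row of $\tilde A$ that corresponds to the resource row with positive sign. Then $W'$ is TU and has $k+1\le m$ rows. Its row space contains the resource row, whose entry in column $(0,i,j)$ is $j$. Hence the columns of $W'$ are nonzero, no two are opposite, and equal columns belong to the same window.

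By Heller's theorem [3], a TU matrix with at most $m$ rows has at most $m^2+m+1$ distinct columns. Applying this to $(W'\mid-W'\mid0)$ shows that $W'$ has at most $m(m+1)/2$ distinct columns. Call a column *repeated* if it equals a column of another aircraft. At most $m(m+1)/2$ columns are not repeated. Thus some aircraft $i$ has at least $m-m(m+1)/(2n)$ repeated columns. We show that they are linearly independent, which proves the lower bound because $W'$ has $k+1$ rows.

Suppose that they contain a circuit, with kernel vector given by signs $\varepsilon_j$. Then $\sum_j\varepsilon_j\,j=0$. The indices $j$ are distinct and positive, so the circuit has at least three elements. Two of them have the same sign, say $+1$. Keep these two, and replace every other element by an equal column of another aircraft. This gives a circuit of $W'$ whose kernel vector $x$ satisfies $a^\top x=2$, where $a^\top$ is the aircraft row of $i$.

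Let $\tilde a^\top$ be the corresponding row of $\tilde A$. Since $Wx=0$, we also have $\tilde a^\top x=2$. Thus $(x,-2)$ lies in the kernel of the TU matrix
$$\begin{pmatrix}W'&0\\ \tilde a^\top&1\end{pmatrix}.$$
Every kernel vector supported within the support of $(x,-2)$ is a multiple of it, so this support is a circuit. But $(x,-2)$ has entries of absolute values one and two, a contradiction. □

### 3.2. Several Resource Constraints

We now state the main result. As in [4], the windows available to an aircraft in a plan form an interval.

**Theorem 3.2.** *Let $\kappa=n$, and suppose that, in every plan, the windows available to each aircraft form an interval of at most $\ell$ windows. Suppose further that*
$$|E|\ge(N+1)\max\left\{\frac{n\ell}{\log\ell},\ m\log\ell\right\}. \tag{9}$$
*Then*
$$\tau(A)=(1+o(1))\,|E|\,\frac{\log\log\ell}{\log\ell}$$
*as $\ell\to\infty$, uniformly over all such instances.*

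Condition (9) says that the average interval has at least $\ell/\log\ell$ windows, and that the average window is available to at least $\log\ell$ aircraft. For complete instances with $\ell=m\ge3$, it reduces to $n\ge\log m$. This gives (2).

The next theorem describes the effect of larger groups.

**Theorem 3.3.** *Consider a sequence of complete instances with $\kappa$ groups of $g$ aircraft each, where $n=\kappa g\ge m$ and $N\ge1$ is arbitrary. Suppose that $m,\kappa\to\infty$ and that*
$$\frac{\log g}{\log m}\to\alpha\in[0,\infty]\setminus\left\{\tfrac12,\tfrac13,\tfrac14,\dots\right\}.$$
*Then*
$$\tau(A)=(1+o(1))\,\frac{(N+1)\kappa m}{D},\qquad
D=\begin{cases}\log m/\log(g\log m)&\text{if }\alpha=0,\\ \lfloor1/\alpha\rfloor&\text{if }0<\alpha<1,\\ 1&\text{if }\alpha\ge1.\end{cases}$$

Both theorems follow from two explicit bounds that hold for arbitrary edge sets. We begin with the lower bound.

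**Lemma 3.4.** *Suppose that each group has at most $g$ aircraft, and that each aircraft has at most $\ell$ edges in each plan. For every integer $t\ge2$ and every $\Lambda\ge1$,*
$$\tau(A)\ge\frac{|E|}{g\lfloor\log\Lambda/\log t\rfloor+t+4g\ell/\Lambda+5}-(N+1)(2n+m).$$

*Proof.* Take a $k$-row decomposition, and let $T$ be the TU matrix in (1). Its row space is the sum of the row spaces of $A$ and $W$. Therefore
$$\ker T\subseteq\ker A,\qquad \operatorname{rank}T\le k+\operatorname{rank}A\le k+(N+1)(2n+m). \tag{10}$$
By Theorem 2.1, it suffices to find a $(g,2g\ell)$-layering of the column matroid of $T$.

For $p=1,\dots,\kappa$, the $p$-th class consists of all edges of group $p$ in plans $0$ and $1$. These classes are followed, in any order, by one class for each group $p$ and each $s\ge2$, consisting of the edges of group $p$ in plan $s$. Property (L3) is immediate.

Distinct edges of one aircraft occur in distinct window rows. Their columns are thus independent in $A$, and by (10) they are independent in $T$. This proves (L2).

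For (L1), let $Z$ be a circuit of $T$, with kernel vector $x\in\{0,\pm1\}^E$. By (10), $Ax=0$. Let $C$ be the first class that meets $Z$, and let $p$ be its group. Suppose that $|Z\cap C|\le2$. Each aircraft row is supported on a single class and vanishes on $x$. Hence
$$Z\cap C=\{(s,i,j),(s,i,j')\}$$
for some $s$, $i$ and $j\ne j'$, and $x$ has opposite signs on these two edges.

The resource rows of group $p$ and scenario $\max\{s,1\}$ are supported on $C$ and on earlier classes. Since $x$ vanishes on the earlier classes, these rows take the values $\pm(j-j')\ne0$ on $x$. This contradicts $Ax=0$. □

For the upper bound, we extend the two-digit construction of [1, Example 8]. We write the windows with $d$ digits and let $d$ groups share one set of window aggregates, giving each group its own digit position.

Fix integers $q\ge2$ and $d\ge1$, and put $B=q^d$. Divide $J$ into *blocks* of $B$ consecutive windows, where the last block may be shorter. Let $h$ be the number of triples consisting of a plan, a block and a group that has an edge into this block in this plan.

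**Lemma 3.5.** *If each group has at most $g$ aircraft, then*
$$\tau(A)\le hB\left(\frac1d+\frac gq\right)+(N+1)m.$$
*The decomposition can be chosen with $\tilde A=0$ and with $W$ the incidence matrix of a bipartite graph.*

*Proof.* For each plan and block, divide the groups that have an edge there into *teams* of $d$ groups, with at most one smaller team.

Consider one team, belonging to plan $s$ and to a block with first window $j^*$. Number its groups by $a=1,2,\dots$. For each window $j$ of the block, write
$$j=j^*+\sum_{a=1}^d\delta_a(j)\,q^{a-1},\qquad\delta_a(j)\in\{0,\dots,q-1\}. \tag{11}$$
We define a bipartite graph $H$ for this team. It has a *window node* for each $j$ in the block. For each aircraft $i$ of the $a$-th group, it has $q^{d-1}$ *line nodes*, one for each choice of the digits in the positions other than $a$. An edge $(s,i,j)$ of this aircraft, with $j$ in the block, joins the window node $j$ to the line node
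$$\big(i,\ (\delta_{a'}(j))_{a'\ne a}\big).$$
The disjoint union of these graphs, over all plans, blocks and teams, has edge set $E$. Let $W$ be its node-edge incidence matrix, which is TU.

Call a function on $E$ *representable* if it is an integral combination of rows of $W$. We claim that every row of $A$ is representable, so that $A=UW$ with integral $U$. It suffices to prove this for the part of the row supported on a single graph $H$. All functions below are extended by zero outside $H$.

The window nodes represent every integral function of $j$ alone. The line nodes of an aircraft in the $a$-th group represent every integral function that is supported on this aircraft and depends only on the digits $\delta_{a'}$ with $a'\ne a$. This covers the window rows and the aircraft rows.

Let $\chi_a$ be the indicator function of the edges of the $a$-th group in $H$. The line nodes represent $\chi_a$, as well as $\chi_a\delta_{a'}$ for all $a'\ne a$. For the remaining digit, we use the identity
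$$\chi_a\delta_a=\delta_a-\sum_{a'\ne a}\chi_{a'}\delta_a,$$
where the sum runs over the other groups of the team. The first term is represented by the window nodes, and the other terms by the line nodes of these groups. By (11), the function $j\chi_a$ is representable. On $H$, each resource row is either zero or of the form $\pm j\chi_a$. This proves the claim.

It remains to count the nodes. There are at most $hgB/q$ line nodes. There are at most $h/d$ teams with $d$ groups, each with at most $B$ window nodes. The smaller teams have at most $(N+1)m$ window nodes in total. □

*Proof of Theorem 3.2.* Put $L=\log\ell/\log\log\ell$. Condition (9) gives
$$(N+1)n\le\frac{|E|\log\ell}{\ell},\qquad(N+1)m\le\frac{|E|}{\log\ell}. \tag{12}$$
Both quantities are $o(|E|/L)$.

Apply Lemma 3.4 with $g=1$, $\Lambda=\ell$ and $t=\lceil L/\log\log\ell\rceil$. Then $t=o(L)$ and $\log t=(1+o(1))\log\log\ell$. The denominator in the lemma is $(1+o(1))L$, which proves the lower bound.

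For the upper bound, choose $q=\lceil\log\ell\rceil$ and $d=\lfloor\log\ell/\log q\rfloor-2$. Then
$$d=(1+o(1))L,\qquad 1/q=o(1/L),\qquad B\le\ell/\log^2\ell.$$
An interval of $u$ windows meets at most $u/B+2$ blocks. Together with (12), this gives
$$hB\le|E|+2B(N+1)n\le\left(1+\frac2{\log\ell}\right)|E|.$$
Lemma 3.5 now yields $\tau(A)\le(1+o(1))|E|/L$. All error terms are bounded by functions of $\ell$ alone. □

*Proof of Theorem 3.3.* Put $S=(N+1)\kappa m$. For a complete instance, $|E|=gS$ and $h=(N+1)\kappa\lceil m/B\rceil$. Lemmas 3.4 and 3.5 become
$$\frac{\tau(A)}S\ge\left(\left\lfloor\frac{\log\Lambda}{\log t}\right\rfloor+\frac{t+5}g+\frac{4m}\Lambda\right)^{-1}-\frac{2g}m-\frac1\kappa, \tag{13}$$
$$\frac{\tau(A)}S\le\frac{B\lceil m/B\rceil}m\left(\frac1d+\frac gq\right)+\frac1\kappa. \tag{14}$$

*Case $\alpha=0$.* Put $u=g\log m$. Then $u\to\infty$, $D\to\infty$ and $gD=u/\log u$. Since $1/\kappa\le g/m=m^{-1+o(1)}$, both $1/\kappa$ and $g/m$ are $o(1/D)$.

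In (13), take $\Lambda=m$ and $t=\lceil u/\log^2u\rceil$. Then $\log t=(1+o(1))\log u$ and $t+5=o(gD)$. The expression in parentheses is therefore $(1+o(1))D$.

In (14), take $q=\lceil u\rceil$ and $d=\lfloor\log m/\log q\rfloor-1$. Then $d=(1+o(1))D$ and $B\le m/q=o(m)$. Moreover, $g/q\le1/\log m=o(1/D)$. Thus both bounds are $(1+o(1))/D$.

*Case $0<\alpha<1$.* By assumption, $D<1/\alpha<D+1$. In (13), take $\Lambda=m\log m$ and $t=\lceil g/\log m\rceil$. The quotient $\log\Lambda/\log t$ tends to $1/\alpha$, so its integer part is eventually $D$. All other terms tend to zero. This argument does not use $n\ge m$.

In (14), take $d=D$ and $q=\lceil m^{1/D}\rceil$. Then $m\le B=(1+o(1))m$, and $g/q\to0$ because $\alpha<1/D$. Both bounds tend to $1/D$.

*Case $\alpha\ge1$.* Delete all but $\lceil m^{2/3}\rceil$ aircraft from each group. The lower bound from the previous case gives $\tau(A)\ge(1-o(1))S$.

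Conversely, let $W$ consist of the $S$ rows $\sum_{i\in I_p}x^s_{ij}$. Together with the aircraft rows, they form the incidence matrix of a bipartite graph. The rows (7) and (8) are integral combinations of the rows of $W$. Keeping the aircraft rows in $\tilde A$ and setting its other rows to zero gives $\tau(A)\le S$. □

## 4. Comparison with Known Reformulations

For complete instances with $N=1$, the aggregation of [4, Section 3.2] has $\sigma=\kappa m$ rows. Under the assumptions of Theorem 3.3, we obtain
$$\tau(A)=(1+o(1))\,\frac{2\sigma}{D}.$$
For $\alpha>1/2$, every affine TU decomposition therefore needs asymptotically at least twice as many rows as this aggregation. For $1/3<\alpha<1/2$, the two counts agree asymptotically. For $\alpha<1/3$, our decomposition is smaller.

The gain is also visible at moderate sizes. Consider a complete classic instance with $m=343$ and with $n$ divisible by three. Choose $q=7$ and $d=3$ in Lemma 3.5. There are no smaller teams, so $W$ has $(1/3+1/7)|E|=10|E|/21$ rows. For $N=1$, this is below $\sigma=|E|/2$, and the reformulation is valid for all capacities.

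The lower bounds extend to aggregations that are not given in the form (1). Suppose that $W$ is an integral matrix with $k$ independent rows, and that
$$\{x\ge0: Ax\le b,\ Wx=z\}$$
is integral for all integral $b$ and $z$. By [1, Theorem 7], $A$ then has a $k$-row affine TU decomposition. Hence all our lower bounds apply to $k$.

It matters that all right-hand sides are allowed. When the aircraft rows equal one, the standard logarithmic encoding applies, see for example [10]. For each aircraft, plan and bit position, require that the sum of the $x^s_{ij}$ over those $j$ for which $j-1$ has a one in that position is integral. All windows used by the aircraft in that plan then agree in every bit, so $x$ is integral. This takes only $(N+1)n\lceil\log_2m\rceil$ constraints.

Our construction is therefore not the smallest reformulation of RunOPT with these particular right-hand sides. For the complete classic model with $N=1$ and $n=m$, the integrality number in the sense of [2] is $O(m\log m)$, whereas
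$$\tau(A)=(2+o(1))\,\frac{m^2\log\log m}{\log m}.$$
Hupp et al. turned to an argument for specific right-hand sides when their aggregation ceased to be a decomposition. Theorem 3.2 shows that leaving the framework (1) is necessary for any saving of larger order than $\log m/\log\log m$.

## Conclusions

We have determined the affine TU-dimension of the classic runway model, including its leading constant, for all interval instances that satisfy the density condition (9). Incidence matrices of bipartite graphs are asymptotically optimal for these instances, so more general TU matrices offer no asymptotic advantage. For complete instances, we have also described the dependence on the group size and shown that the one-constraint decomposition of [4] is within one row of optimal for sufficiently many aircraft.

The leading constant remains open at the jump points $\alpha=1/2,1/3,\dots$ and for fixed $\kappa\ge2$. In the latter case, for complete instances with equal groups and $n\ge m\to\infty$, the last case in the proof of Theorem 3.3 gives
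$$(\kappa-1-o(1))(N+1)m\le\tau(A)\le\kappa(N+1)m.$$
We have not tested the effect of the new decomposition on the running time of solvers.
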